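# Vehicle order and string stability on graded roads under memoryless cruise control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrarily long heterogeneous platoons with exact local measurements and unconstrained inputs, whose only disturbance is the Lipschitz continuous slope of a common road. We give a model-free funnel controller which keeps all distances in a prescribed corridor. For sufficiently large gain, all velocities and accelerations are bounded in terms of the leader's motion, the initial data and the total variation of the vehicle parameters along the platoon. Hence vehicles which differ only in mass are string stable when sorted by mass. Bounded variation is also necessary if every vehicle may be replaced by a group of identical ones. For nondegenerate i.i.d. masses, there is almost surely an arbitrarily gentle road on which some vehicle attains a prescribed positive velocity, although the leader's velocity is constant. Unfavorable mass sequences also exist for every smooth, memoryless, time-invariant law which strictly satisfies the classical string stability test and two nondegeneracy conditions. This includes the controller of Berger and Besselink with constant funnel boundary and large gain.

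**Index Terms.** Vehicle platoons, string stability, road slope, vehicle order, decentralized control, funnel control.

## I. Introduction

The vehicles of a platoon carry different loads, and they all climb the same hills. A cruise controller which knows neither load nor slope should still keep the distances in a safe range and prevent velocity fluctuations from growing with the length of the platoon. The second requirement is string stability [2].

In the linear theory, string stability is impossible with constant spacing and predecessor information alone [3], and a sufficient time headway restores it [4]. The obstruction extends to homogeneous nonlinear discrete-time controllers which use only relative measurements [5]. In a heterogeneous string [6], the transfer function from the leader to the last vehicle is a product of scalar factors, so it does not depend on the order of the vehicles. Road slope has motivated spacing policies with a shared velocity reference [7], and slope and vehicle order have been studied for their effect on energy consumption [8], [9]. We are not aware of a theorem which relates the order to string stability on a graded road.

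Our starting point is the work of Berger and Besselink [1]. They ask for a communication-free controller which confines all distances to a corridor and bounds all velocities uniformly in the platoon length. Their result requires eventually decreasing masses, which they interpret as information on the structure that long platoons must have, and they pose its relaxation as an open problem. As stated, their condition [1, Assumption 3.3] excludes long platoons altogether. It asks for $|m_i-m_{i-1}|\le p\,m_i$ and $m_i\le q\,m_{i-1}$ with $(1+p)q<1$ from some index on, which gives
$$m_{i-1}\le(1+p)m_i\le(1+p)q\,m_{i-1}<m_{i-1}.$$
Later work does not determine the required structure. The design in [10] respects input constraints and bounds each velocity by that of the predecessor plus an offset. It limits the accumulated offsets by a built-in speed limit and prescribes no maximal distance. In [11] the acceleration is commanded directly, so mass and slope do not enter.

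We show that a condition on the masses is indeed needed, and that the relevant quantity is their total variation along the platoon.

- For a funnel controller in the sense of [12], with sufficiently large gain, bounded variation gives string stability on all roads with a given Lipschitz bound on the slope (Theorem 3.3).
- For the same controller, bounded variation of the masses is necessary in every family of platoons which is closed under repeating vehicles. Random orders fail almost surely (Theorem 3.5 and Corollary 3.6).
- The instability occurs for all smooth, memoryless, time-invariant laws which are strictly string stable in the classical sense and nondegenerate (Theorem 3.9). In particular, the mass assumption in [1] cannot simply be dropped.

The mechanism is as follows. A region of steady traffic which spreads across a change of slope keeps its time headway. When it spreads from one vehicle type to another, it keeps its velocity. These two operations do not commute, and alternating them shifts the velocity a little further each time.

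Several tools are borrowed. The order-preserving variable $x+T\dot x$ and the comparison of a chain with its own shifts come from the theory of Frenkel–Kontorova chains [13]. Hamilton–Jacobi descriptions of traffic appear in [14], [15]. We pass to the limit by the methods of Barles and Souganidis [16] and Strang [17]. The mechanism resembles wave amplification in space-time checkerboards [18].

### A. Nomenclature

We write $\|\cdot\|_\infty$ for the supremum norm and $|\cdot|$ for the 1-norm on $\mathbb R^n$. Smooth means $C^\infty$, and variables used as subscripts denote partial derivatives. Given $0<d_{\min}<d_{\max}$, we set $I=(d_{\min},d_{\max})$ and $M=d_{\max}-d_{\min}$.

### B. Vehicle dynamics

A leader with position $x_0$ and velocity $v_0=\dot x_0$ is followed by $N$ vehicles,
$$\dot x_i=v_i,\qquad m_i\dot v_i=u_i-F(\pi_i,v_i)-m_i\gamma(x_i),\qquad i=1,\dots,N.\tag{1}$$
Here $\gamma=g\sin\theta$ describes the slope $\theta$ of the road, and $\pi_i=(m_i,\rho_i)$ collects the mass and the drag coefficient. The resistance is
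$$F(\pi,v)=\rho\,v|v|+m\,r(v),\qquad r(v)=gC_r\operatorname{erf}(\alpha v),$$
with $C_r\ge0$ and $\alpha>0$. This is the model of [1] with a common road, constant air density, a common rolling coefficient and no individual disturbances. Remark 3.7 explains the last restriction. We use throughout
$$s_i=x_{i-1}-x_i,\qquad \chi_i=x_i+Tv_i,\qquad q_i=\dot\chi_i=v_i+T\dot v_i,$$
where $T>0$ is a look-ahead time.

### C. Control objective

Following [1], we ask for

- **(O1)** safety: $s_i>d_{\min}$;
- **(O2)** traffic flow: $s_i<d_{\max}$;
- **(O3)** string stability;
- **(O4)** a feedback which uses only $s_i$, $\dot s_i$ and $v_i$.

To make (O3) precise, let $W_0$ be the supremum of $|v_0(t)|$, $|q_0(t)|$, $|v_i(0)|$ and $|q_i(0)|$ over all $t\ge0$ and all $i$. A *platoon* is a finite sequence $(\pi_1,\dots,\pi_N)$. A family of platoons is *string stable* if there are $C_1,C_2$ such that
$$\|v_i\|_\infty\le C_1+C_2W_0,\qquad i=1,\dots,N,\tag{2}$$
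for all its members and for all roads, leaders and initial states allowed by Assumptions 3.1 and 3.2 below. Thus the bound may involve the leader's acceleration, as do the constants in [1, Theorem 3.4]. We measure the order of a platoon by
$$\operatorname{Var}_\ell=\sum_{i=1}^{N-\ell}|\pi_{i+\ell}-\pi_i|,\qquad \operatorname{Var}=\operatorname{Var}_1.\tag{3}$$

### D. Organization of the present paper

Section II introduces the controller and two of its structural properties. Section III contains the main results and their proofs. Section IV applies the last of them to two known controllers, and Section V lists open questions.

## II. Decentralized control design

Suppose that $\pi_i\in\Pi=[\underline m,\bar m]\times[0,\bar\rho]$ with $0<\underline m<\bar m$, and that $|\gamma'|\le L$ with $L>0$. On $I$ define
$$G(p)=\frac1{d_{\max}-p}-\frac1{p-d_{\min}},\qquad V(p)=\frac{p-d_{\min}}{\lambda}+\nu\,G(p).$$
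The desired velocity $V$ combines a constant headway policy with the barrier used in [1]. We evaluate it at the predicted distance $p_i=\chi_{i-1}-\chi_i$ and confine the velocity error to a funnel of constant width:
$$\boxed{\;p_i=s_i+T\dot s_i,\qquad e_i=V(p_i)-v_i,\qquad u_i=\kappa(e_i):=\frac{k\,e_i}{1-e_i^2/\psi^2}\;}\tag{4}$$
The design parameters satisfy
$$\boxed{\;\lambda,\nu,T>0,\qquad 0<\psi\le\frac{d_{\min}}{4\lambda},\qquad k>\bar m\Big(\frac1T+3LT\Big).\;}\tag{5}$$
The controller satisfies (O4) and needs no bound on the leader's velocity.

Unless stated otherwise, $C$ denotes constants which depend only on $I,\lambda,\nu,T,L,\Pi$ and $r$. In particular they do not depend on $k$, $\psi$ or $N$.

The map $V:I\to\mathbb R$ is an increasing diffeomorphism with
$$V'\ge1/\lambda,\qquad 1+V^2\le CV',\qquad |V''|\le C(V')^2,\qquad pV'-V\ge d_{\min}V'.\tag{6}$$
The two middle bounds follow by comparing orders of poles. The last holds because $G$ is nonpositive up to the midpoint of $I$, vanishes there, and is convex beyond it.

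The inverse $\omega=\kappa^{-1}:\mathbb R\to(-\psi,\psi)$ is odd, and concave on $[0,\infty)$. Differentiating $\kappa$ gives
$$0<\omega'\le1/k,\qquad |u|\,\omega'(u)\le|\omega(u)|<\psi,\qquad|\omega''|\le\frac{6\,\omega'}{k\psi}.\tag{7}$$

We call $x$ a *$\pi$-motion with input $\chi_-$* if $v=\dot x$ and $\chi=x+Tv$ satisfy
$$V(\chi_--\chi)=v+\omega\big(m\dot v+F(\pi,v)+m\gamma(x)\big).\tag{8}$$
The closed loop says that $x_i$ is a $\pi_i$-motion with input $\chi_{i-1}$. Equation (8) is invariant under shifts in time, but in general not under shifts in position.

**Lemma 2.1.** *Let $y,z,z_-$ be the differences of $x,\chi,\chi_-$ for two $\pi$-motions with continuous inputs. Then*
$$T\dot y=z-y,\qquad \tfrac mT\dot z=A(z_--z)+E(y-z)-m\gamma^\circ z,\tag{9}$$
*with continuous coefficients satisfying $A>0$, $|\gamma^\circ|\le L$ and $E\ge k/T-m/T^2-mL>2mL$. Along the closed loop, $(y,z,z_-)=(v_i,q_i,q_{i-1})$ satisfies a system of the same form.*

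*Proof.* Subtract the equations of motion and use $T\ddot y=\dot z-\dot y$. If $^\circ$ denotes difference quotients, this gives (9) with
$$A=\kappa^\circ V^\circ,\qquad E=(\kappa^\circ+F^\circ-m/T)/T-m\gamma^\circ .$$
The bounds follow from $\kappa^\circ\ge k$, $F^\circ\ge0$ and (5). For the last claim, differentiate in time instead of subtracting. ∎

System (9) is cooperative, so solutions stay above subsolutions and below supersolutions with ordered initial values [19, §10]. In particular, $y,z\ge0$ is preserved as long as $z_-\ge0$.

The next lemma trades a change of vehicle for a small change of input, uniformly in the state.

**Lemma 2.2.** *For $\pi,\tilde\pi\in\Pi$, every $\tilde\pi$-motion with input $\chi_-$ is a $\pi$-motion with an input $\chi_-+\vartheta$, where*
$$\|\vartheta\|_\infty\le C(\psi+1/k)\,|\pi-\tilde\pi|.$$

*Proof.* Fix a time and put
$$U(\pi)=m\big(\dot v+r(v)+\gamma(x)\big)+\rho v|v|,\qquad p(\pi)=V^{-1}\big(v+\omega(U(\pi))\big).$$
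Then $\vartheta=p(\pi)-p(\tilde\pi)$. We have $|U_m|\le(|U|+\bar\rho v^2)/\underline m$ and $|U_\rho|=v^2$, so (7) gives $|\nabla p|\le C(\psi+v^2/k)/V'(p)$. Since $|V(p)-v|<\psi$, (5) and (6) give $1+v^2\le CV'(p)$. Integrating along the segment from $\tilde\pi$ to $\pi$ proves the claim. ∎

## III. Main results

**Assumption 3.1.** All $\pi_i$ lie in $\Pi$, and $\gamma\in C^1(\mathbb R)$ satisfies $|\gamma|\le g$ and $|\gamma'|\le L$.

**Assumption 3.2.** We have $x_0\in C^2([0,\infty))$ with $v_0$ and $\dot v_0$ bounded. Moreover $s_i(0),p_i(0)\in I$ and $|e_i(0)|<\psi$ for all $i$.

### A. Bounded variation is sufficient

**Theorem 3.3.** *Apply (4), (5) to (1) under Assumptions 3.1 and 3.2.*

*(i) There is a unique solution on $[0,\infty)$. It satisfies $s_i,p_i\in I$ and $|e_i|<\psi$ at all times.*

*(ii) For every integer $\ell\ge1$ and every $i$,*
$$\|v_i\|_\infty+\|\dot v_i\|_\infty\le C\ell\,(1+W_0)\exp\big(C(\psi+1/k)\operatorname{Var}_\ell\big).\tag{10}$$

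*(iii) Given $0<\eta<v_-\le v_+$ and $\Theta\ge0$, there is $\varepsilon_0>0$, independent of $N$ and of the road, with the following property. Suppose that $\psi+1/k\le\varepsilon_0$, that $\operatorname{Var}\le\Theta$, and that all values $v_0(t),q_0(t),v_i(0),q_i(0)$ lie in $[v_-,v_+]$. Then*
$$v_--\eta\le v_i(t)\le v_++\eta\qquad\text{for all } i \text{ and } t .$$

*Proof.* The idea for (ii) is to propagate a lower bound on the time headway along the platoon. The corridor turns it into an upper bound on the velocity.

*Step 1: Assertion (i).* We use induction on $i$. The right-hand side is locally Lipschitz on the set where $p_i\in I$ and $|e_i|<\psi$. Consider a bounded interval of existence. The equation $T\dot s_i=p_i-s_i$ keeps $s_i$ in $I$, and therefore
$$|v_i-v_{i-1}|<M/T.\tag{11}$$
Hence $V(p_i)=v_i+e_i$ is bounded, and $p_i$ stays in a compact subset of $I$. Moreover, $\dot e_i$ equals $-(1+TV'(p_i))\kappa(e_i)/m_i$ plus a bounded term, so $e_i$ stays away from $\pm\psi$. The solution is therefore global.

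*Step 2: Two elementary bounds.* By Lemma 2.1 and induction on $j$, comparison with $y=z=\pm W_0e^{LTt}$ gives $|v_j(t)|,|q_j(t)|\le W_0e^{LTt}$. Define $\tau_0$ by
$$\frac1{\tau_0}=\frac{4W_0}{d_{\min}}+\frac{12\,d_{\max}}{T\,d_{\min}}+2LT .$$
Then $|v_j|,|q_j|\le2W_0$ on $[0,\tau_0]$ for all $j$.

Next, let $U\ge W_0$ be positive. On every interval $[0,t_1]$,
$$|v_j|\le U\ \text{ for all } j\le i\quad\Longrightarrow\quad|q_j|\le2U,\ \ |\dot v_j|\le3U/T\ \text{ for all } j\le i.\tag{12}$$
Indeed, if $q_j=2U\ge q_{j-1}$, then (9) gives $\frac{m_j}T\dot q_j\le(2m_jL-E)U<0$. The lower bound is symmetric.

If $N<\ell$, then (11) and (12) already give (10). So let $N\ge\ell$.

*Step 3: Headway bounds imply velocity bounds.* Put $d=\ell d_{\min}$ and $D=\ell d_{\max}$. For $0<\tau\le\tau_0$ consider the property
$$\mathcal H_i(\tau):\qquad \chi_i(t)-\chi_{i+\ell}(t')\ge\frac d4\Big(1-\frac{|t-t'|}\tau\Big)\quad\text{for all } t,t'\ge0 \text{ with } |t-t'|\le\tau .$$
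It persists when $\tau$ is decreased. Property $\mathcal H_0(\tau_0)$ holds, because its left-hand side is at least $d-W_0\tau_0\ge 3d/4$.

We claim that $\mathcal H_0(\tau),\dots,\mathcal H_{i-1}(\tau)$ imply
$$|v_j|\le\frac{2D}\tau,\qquad|q_j|\le\frac{4D}\tau,\qquad|\dot v_j|\le\frac{6D}{T\tau}\qquad\text{for } j\le\min\{i+\ell,N\}.\tag{13}$$
For $j<i$ and $|t-t'|\le\tau$ we have $\chi_j(t')-\chi_j(t)\le\chi_j(t')-\chi_{j+\ell}(t')\le D$. Solving $T\dot v_j+v_j=\dot\chi_j$ and applying the second mean value theorem gives
$$|v_j(t+\tau)|\le e^{-\tau/T}|v_j(t)|+D/T .$$
With Step 2 and $(1-e^{-x})^{-1}\le1+1/x$, we obtain $\|v_j\|_\infty\le D/\tau+D/T$. By (11), the next $\ell+1$ vehicles add at most $2D/T$. Since $\tau\le T/3$, this gives the first bound in (13), and (12) gives the others.

*Step 4: Propagation of the headway bound.* Let $1\le i\le N-\ell$ and suppose $\mathcal H_j(\tau)$ for all $j<i$. Let $\delta_i=C(\psi+1/k)|\pi_{i+\ell}-\pi_i|$ be the bound from Lemma 2.2, and set
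$$\theta_0=\frac d{8D},\qquad \tau'=\tau\Big(1+\frac{4\delta_i}{\theta_0d}\Big)^{-1},\qquad\zeta(\sigma)=\frac d4\Big(1-\frac\sigma{\tau'}\Big).$$
We prove $\mathcal H_i(\tau')$. For $\sigma\in[0,\tau']$ put
$$y(t,\sigma)=x_i(t)-x_{i+\ell}(t+\sigma),\qquad z(t,\sigma)=\chi_i(t)-\chi_{i+\ell}(t+\sigma).$$
We must show $z\ge\zeta$. The case in which the time shift is placed on vehicle $i$ is identical.

If $\sigma\le\theta_0\tau$, then (13) gives $z\ge d-4D\theta_0=d/2\ge\zeta$. So assume $\theta_0\tau<\sigma\le\tau'$. By Lemmas 2.1 and 2.2, the pair $(y,z)(\cdot,\sigma)$ solves (9) with
$$z_-\ge\frac d4\Big(1-\frac\sigma\tau\Big)-\delta_i\ge\zeta(\sigma).$$
Its initial values are at least $d-2W_0\tau_0\ge d/2$. Taking $\sigma=\tau'$, comparison gives $y(t,\tau')\ge0$ for all $t$.

Now fix $t$. We have $y(t,0)\ge d$, and by (13) the derivative $y_\sigma(t,\cdot)$ differs from its mean over $[0,\tau']$ by at most $6D/T$. Integrating from $\sigma$ to $\tau'$ gives
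$$y(t,\sigma)\ge\Big(1-\frac\sigma{\tau'}\Big)\Big(d-\frac{6D\tau'}T\Big)\ge2\zeta(\sigma).$$
Since $E>m_iL$, the constant $\zeta(\sigma)$ is therefore a subsolution of the scalar equation for $z$ in (9). Hence $z\ge\zeta$.

By induction, $\mathcal H_0(\tau),\dots,\mathcal H_{N-\ell}(\tau)$ hold for
$$\tau=\tau_0\exp\Big(-\frac4{\theta_0d}\sum_i\delta_i\Big).$$
Now (13) proves (ii).

*Step 5: A large velocity requires a long plateau.* Suppose that (iii) fails. Then there is a sequence of counterexamples with $\psi+1/k\to0$, and all limits below refer to this sequence.

Each $v_j$ is a weighted mean of $v_j(0)$ and of past values of $q_j$. So there is a first time $t^*$ at which some $q_{j^*}$ reaches an endpoint of $[v_--\eta,v_++\eta]$. Up to $t^*$, all $v_j$ and $q_j$ lie in this interval. Passing to a subsequence, we may assume that the endpoint is always the same, and we first treat the upper one. Write $S_0=V^{-1}$.

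Suppose that $j$ and $t_1\le t^*$ are chosen along the sequence such that $w:=q_j(t_1)\ge v_++\eta/2$ is the maximum of $q_l(t)$ over $l\le j$ and $t\le t_1$. We claim that $j,t_1\to\infty$ and that, for all fixed $l\ge0$ and $R>0$,
$$v_{j-l}-w\to0,\qquad p_{j-l}-S_0(w)\to0\qquad\text{uniformly on }[t_1-R,t_1].\tag{14}$$

Since $\dot q_j(t_1)\ge0$, (9) gives $E\,(w-v_j(t_1))\le\bar mLw$, where $E\to\infty$. The function $e^{t/T}(w-v_j(t))$ is nondecreasing on $[0,t_1]$ and is at least $\eta/2$ at $t=0$. Hence $t_1\to\infty$, and $v_j-w\to0$ on every window $[t_1-R,t_1]$. From $|e_j|<\psi$ we get $p_j-S_0(w)\to0$ there.

As $R$ is arbitrary, $T\dot s_j=p_j-s_j$ gives $s_j-S_0(w)\to0$ on every window. Thus $v_{j-1}-w=v_j-w+(p_j-s_j)/T\to0$. In particular, vehicle $j-1$ is eventually not the leader. Repeating this argument proves the claim.

Apply the claim to maximizers of $q_j(t)$ over $\{j\le\ell,\ t\le t^*\}$ and over $\{t\le\min(R,t^*)\}$. For fixed $\ell$ and $R$, it shows that eventually
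$$v_j(t)\le v_++\eta/2\qquad\text{if } t\le t^* \text{ and } (j\le\ell\text{ or }t\le R).\tag{15}$$

*Step 6: The headway excludes such a plateau.* By (6), $S_0(v)/v$ is strictly decreasing for $v>0$. Choose $\tau$ strictly between its values at $v_++\eta/2$ and $v_++\eta$. Then $S_0(v)-\tau v\ge2c_1$ on $[v_--\eta,v_++\eta/2]$ for some $c_1>0$.

Let $\ell=n^2$ for a large integer $n$. Suppose that $t+\ell\tau\le t^*$ and that $v_{i+1},\dots,v_{i+\ell}\le v_++\eta/2$ on $[t,t+\ell\tau]$. For $\xi\in[0,n\tau]$ and $t_l=t+\xi+(l-1)\tau$,
$$\chi_i(t+\xi)-\chi_{i+\ell-n}\big(t+\xi+(\ell-n)\tau\big)=\sum_{l=1}^{\ell-n}\Big(p_{i+l}(t_l)-\int_{t_l}^{t_l+\tau}q_{i+l}\Big).$$
Average over $\xi$. Since $q=v+T\dot v$, the average of each summand equals that of $S_0(v_{i+l})-\tau v_{i+l}$ up to $O(\psi+1/n)$. It is therefore at least $c_1$ for large $n$ and small $\psi$. The left-hand side differs by $O(n)$ from each of
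$$\chi_i(t)-\chi_{i+\ell}(t+\ell\tau),\qquad x_i(t)-x_{i+\ell}(t+\ell\tau).\tag{16}$$
The implied constants do not depend on $n$ or on the member of the sequence. We can thus fix $n$ such that both quantities in (16) are positive. By (15), this eventually applies when $i=0$ and when $t=0$.

Put $\sigma_0=\ell\tau$ and $\sigma_i=\sigma_{i-1}-\delta_i/(v_--\eta)$. Since $\operatorname{Var}_\ell\le\ell\Theta$, we have $\sigma_i\to\ell\tau$ uniformly in $i$. We claim that
$$\chi_{i+\ell}(t+\sigma_i)\le\chi_i(t)\qquad\text{for }0\le t\le t^*-\sigma_i.\tag{17}$$
For $i=0$ this has just been shown. Suppose it holds for $i-1$. Enlarge $[t,t+\sigma_i]$ to an interval of length $\sigma_{i-1}$ inside $[0,t^*]$, which is possible since $t^*\to\infty$. As all $q_j\ge v_--\eta$, we obtain $\chi_{i-1}(t)-\chi_{i+\ell-1}(t+\sigma_i)\ge\delta_i$. Lemmas 2.1 and 2.2 now give (17), since the initial differences are nonnegative by (16).

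Take $i=j^*-\ell$, $t=t^*-\sigma_i$ and $w=v_++\eta$. By (14),
$$\chi_i(t)-\chi_{j^*}(t^*)\to\ell\,\big(S_0(w)-\tau w\big)<0,$$
which contradicts (17).

At the lower endpoint, use minima in Step 5, choose $\tau$ between the values of $S_0(v)/v$ at $v_--\eta/2$ and $v_--\eta$, and put $\sigma_i=\sigma_{i-1}+\delta_i/(v_--\eta)$. The quantities (16) are then negative, (17) is reversed, and the final limit is positive. This proves (iii). ∎

**Remark 3.4.** A fleet with $n$ distinct drag coefficients and arbitrary loads can be sorted, first by drag coefficient and then by mass, so that $\operatorname{Var}\le n(\bar m-\underline m)+\bar\rho$ for every $N$. The direction of sorting is irrelevant. Orders with period $\ell$ have $\operatorname{Var}_\ell=0$ and are string stable too. In both cases (1) and (10) also bound the inputs uniformly in $N$.

### B. Bounded variation is necessary

From now on all vehicles have the same drag coefficient, and we write $F(m,v)$. Let $S(v,m,\gamma)$ be the distance at which a vehicle of mass $m$ cruises with velocity $v>0$ on a constant slope $\gamma$. For the controller (4),
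$$S=V^{-1}\big(v+\omega(F(m,v)+m\gamma)\big).$$
The time headway $S/v$ has $v$-derivative $-\Lambda/v^2$, where $\Lambda:=S-vS_v$. We shall use the conditions
$$\Lambda>0,\qquad\partial_m(S_\gamma/\Lambda)\ne0\qquad\text{at }\gamma=0.\tag{18}$$
The first says that the traffic flow increases with the velocity. The second says that different masses respond differently to a slope.

Let $\Omega(v,m,\gamma)$ be the velocity which gives the same headway on a flat road:
$$S(\Omega,m,0)/\Omega=S(v,m,\gamma)/v .$$
At $\gamma=0$ we have $\Omega=v$ and $\Omega_\gamma=-vS_\gamma/\Lambda$. Consequently, on a compact rectangle of velocities and masses where (18) holds, and for small $|\gamma|$,
$$\Omega(v,m',\gamma)-\Omega(v,m,\gamma)=\int_m^{m'}\!\!\int_0^\gamma\Omega_{m\gamma},\qquad|\Omega_{m\gamma}|\ge c_0>0.\tag{19}$$

The constructions below use the equation
$$\mathcal T_n=H\big(\mathcal T_x,m(n),\Gamma(x)\big),\qquad H(P,m,\gamma):=P\,S(1/P,m,\gamma),\qquad H_P=\Lambda.\tag{20}$$
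Here $\mathcal T(n,x)$ is the rescaled time at which the vehicle with rescaled index $n$ passes the point $x$. Thus $\mathcal T_n$ is the headway and $1/\mathcal T_x$ is the velocity.

A *stretching* of a platoon replaces each vehicle by a nonempty group of consecutive copies. The *cruising start* with velocity $v^*$ is given by $x_0(t)=v^*t$, $v_i(0)=v^*$ and $s_i(0)=S(v^*,m_i,0)$. A road is *$\varepsilon$-gentle* if $\gamma$ is smooth, has compact support in $(-\infty,0]$, and satisfies $|\gamma|,|\gamma'|\le\varepsilon$.

**Theorem 3.5.** *There is a constant $C_*$ such that the following holds for the controller (4), (5) whenever $k\psi\ge C_*$. For all $v^*,\hat v,\varepsilon>0$ there is $\Theta$ such that every finite mass sequence $(\mu_j)$ in $[\underline m,\bar m]$ with variation at least $\Theta$ admits a stretching and an $\varepsilon$-gentle road for which, after the cruising start with velocity $v^*$, some vehicle attains the velocity $\hat v$.*

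*Proof.* We may assume $\hat v\ne v^*$ and $\varepsilon\le\min\{g,L,v^*/T\}$.

*Step 1: The equilibria.* Put $u=F+m\gamma$ and
$$Q:=V'(S)\Lambda=SV'(S)-v-v\,\omega'(u)F_v .$$
We use $V(S)=v+\omega(u)$, $vF_v\le2F$ and $\omega-2u\omega'\ge-\psi$, together with (5)–(7). For large $C_*$ they give
$$Q\ge d_{\min}V'(S)-\psi-2\bar mg/k\ge\tfrac12d_{\min}V'(S).$$
Since also $S_v>0$, we have
$$\Lambda_-:=d_{\min}/2\le\Lambda\le d_{\max}=:\Lambda_+\qquad\text{for all } v>0,\ |\gamma|\le g .$$
Further, $S_\gamma/\Lambda=m\omega'/Q$. At $\gamma=0$,
$$Q_m=\big(1+SV''/V'\big)\omega'r-v\omega''rF_v-v\omega'r',$$
so $|Q_m|\le CV'/k$ by (6) and (7). Hence
$$\partial_m\log(S_\gamma/\Lambda)=\frac1m+\frac{r\omega''}{\omega'}-\frac{Q_m}Q\ge\frac1{\bar m}-\frac C{k\psi}>0$$
for large $C_*$. Thus (18) holds for all $v>0$.

*Step 2: A sequence of velocities.* Fix a small $\varepsilon_1\le\varepsilon$ and put $w_1=v^*$. As long as $w_j$ lies between $v^*$ and $\hat v$, define $\tilde w_j$ and $w_{j+1}$ by
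$$\Omega(\tilde w_j,\mu_j,\gamma_j)=w_j,\qquad w_{j+1}=\Omega(\tilde w_j,\mu_{j+1},\gamma_j),\qquad\gamma_j=\pm\varepsilon_1 .$$
The velocities $\tilde w_j$ and $w_j$ differ by at most a factor $d_{\max}/d_{\min}$, so (19) applies with a fixed $c_0$. Choose the sign of $\gamma_j$ so that the step is directed from $v^*$ towards $\hat v$. Its length is at least $c_0\varepsilon_1|\mu_{j+1}-\mu_j|$.

If $c_0\varepsilon_1\Theta>|\hat v-v^*|$, there is a first index $J$ for which $w_J$ lies strictly beyond $\hat v$. Set $\gamma_0=\gamma_J=0$ and $\tau_j=S(w_j,\mu_j,0)/w_j$.

*Step 3: The road and the groups.* Put
$$\xi_-(n)=-\Lambda_-n,\qquad\xi_+(n)=\Lambda_+-\Lambda_--\Lambda_+n,$$
and let $\triangle=\{(n,x):0\le n<1,\ \xi_-(n)<x<\xi_+(n)\}$. Both edges decrease to $-\Lambda_-$ as $n\to1$. We can therefore choose $0=n_0<\dots<n_J<1$ with $\xi_+(n_j)<\xi_-(n_{j-1})$.

The closed cross-sections of $\triangle$ at $n_0,\dots,n_J$ are disjoint. Choose a smooth $\Gamma$ with compact support in $(-\infty,0]$ and $|\Gamma|\le\varepsilon_1$ which equals $\gamma_j$ on the $j$th cross-section.

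Define $P_j(x)>0$ by $H(P_j(x),\mu_j,\Gamma(x))=\tau_j$. For $n_{j-1}\le n\le n_j$ put
$$\mathcal T(n,x)=\tau_jn+\int_0^xP_j+\text{const}_j .$$
For $1\le j<J$ we have $P_j=P_{j+1}=1/\tilde w_j$ on the $j$th cross-section. So the constants can be chosen such that $\mathcal T(0,x)=x/v^*$ on the initial cross-section and $\mathcal T$ is continuous on $\triangle\cap\{n\le n_J\}$.

For small $h>0$, take the road $\gamma(x)=\Gamma(hx)$, which is $\varepsilon$-gentle. Give vehicle $i$ the mass $\mu_j$ if $n_{j-1}<hi\le n_j$, and append the remaining entries of $(\mu_j)$ once each.

*Step 4: The limit $h\to0$.* The variation does not depend on $h$, and $q_i(0)=v^*-T\gamma(x_i(0))\in[0,2v^*]$. By Lemma 2.1 and Theorem 3.3, $0\le v_i,q_i\le W$ with $W$ independent of $h$.

The functions $X^h(hi,t)=h\chi_i(t/h)$, interpolated in the first variable, are thus uniformly Lipschitz. A subsequence converges locally uniformly to a function $X$ on $[0,n_J]\times[0,\infty)$ with
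$$0\le X_t\le W,\qquad v^*t-d_{\max}n\le X(n,t)\le v^*t-d_{\min}n.\tag{21}$$

Let $\varphi$ be smooth, and let $X-\varphi$ have a local maximum at a point with $n_{j-1}<n<n_j$ and $t>0$. We claim that at this point
$$-\varphi_n\ge S\big(\varphi_t,\mu_j,\Gamma(X)\big),\tag{22}$$
and that the reverse inequality holds at a local minimum.

We may assume that the maximum is strict. It is then a limit of local maximizers $(hi,ht_h)$ of $X^h-\varphi$ on $h\mathbb N\times\mathbb R$. At these points,
$$q_i\to\varphi_t,\qquad p_i\le-\varphi_n+o(1),\qquad\chi_i(t_h)-\chi_i(t_h-\sigma)\ge\sigma\varphi_t-o(1),$$
the last uniformly for $\sigma$ in any fixed interval $[0,R]$. Solving $T\dot x_i=\chi_i-x_i$ gives
$$Tv_i(t_h)=\int_0^R\frac{e^{-\sigma/T}}T\big(\chi_i(t_h)-\chi_i(t_h-\sigma)\big)\,d\sigma+O\big(W(T+R)e^{-R/T}\big).$$
Letting $h\to0$ and then $R\to\infty$, we obtain $\liminf v_i(t_h)\ge\varphi_t$.

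Now insert $\dot v_i=(q_i-v_i)/T$ into (8). The right-hand side is increasing in $v_i$, because $\mu_j\omega'/T<1$. Passing to the limit gives (22). Minima are treated in the same way.

*Step 5: Identification of the limit.* We show that
$$t=\mathcal T(n,X(n,t))\qquad\text{whenever }(n,X(n,t))\in\triangle\text{ and }n\le n_J.\tag{23}$$
This holds for $n=0$. Suppose that it holds for $n=n_{j-1}$. Let $\mathcal A$ be the set of $(n,t)$ with $n_{j-1}\le n<n_j$ and $(n,X(n,t))\in\triangle$. By (21), $\mathcal A$ is bounded and contains no point with $t=0$. For $\eta>0$ and $\varsigma=\pm1$ put
$$B=\frac1{x-\xi_-(n)}+\frac1{\xi_+(n)-x}+\frac1{n_j-n},\qquad\widetilde{\mathcal T}=\mathcal T+\varsigma\eta B .$$

Suppose that $\varsigma\big(t-\widetilde{\mathcal T}(n,X(n,t))\big)$ is positive somewhere in $\mathcal A$. It is negative at $n=n_{j-1}$ and tends to $-\infty$ at the rest of the boundary, so it has an interior maximum. Varying $t$ in the direction $\varsigma$ and using $0\le X_t\le W$ shows that $\widetilde{\mathcal T}_x\ge1/W$ there.

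The corresponding level set of $t-\widetilde{\mathcal T}(n,x)$ is therefore locally a smooth graph $x=\varphi(n,t)$, with $\varphi_t=1/\widetilde{\mathcal T}_x$ and $\varphi_n=-\widetilde{\mathcal T}_n/\widetilde{\mathcal T}_x$. It touches $X$ from below if $\varsigma=1$ and from above if $\varsigma=-1$. Step 4 gives
$$\varsigma\big(\widetilde{\mathcal T}_n-H(\widetilde{\mathcal T}_x,\mu_j,\Gamma)\big)\le0 .$$
Since $\mathcal T$ solves (20), the left-hand side equals $\eta(B_n-\bar\Lambda B_x)$ for some $\bar\Lambda\in[\Lambda_-,\Lambda_+]$. But
$$B_n-\bar\Lambda B_x=\frac{\bar\Lambda-\Lambda_-}{(x-\xi_-)^2}+\frac{\Lambda_+-\bar\Lambda}{(\xi_+-x)^2}+\frac1{(n_j-n)^2}>0,$$
a contradiction. Letting $\eta\to0$ proves (23) on $\mathcal A$, and continuity extends it to $n=n_j$.

By (21) and (23), $X(n_J,\cdot)$ traverses the last cross-section with the constant velocity $w_J$. For a suitable small $h$, the mean velocity of vehicle $\lfloor n_J/h\rfloor$ over some time interval therefore lies beyond $\hat v$. This vehicle starts with velocity $v^*$, so it attains $\hat v$. ∎

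**Corollary 3.6.** *Consider vehicles with a common drag coefficient under the controller (4), (5) with $k\psi\ge C_*$.*

*(i) A family of platoons which is closed under stretching is string stable if and only if $\operatorname{Var}$ is bounded on it.*

*(ii) Let $m_1,m_2,\dots$ be i.i.d. in $[\underline m,\bar m]$ and not almost surely constant, and let $v^*,\hat v,\varepsilon>0$. Almost surely there is an $\varepsilon$-gentle road on which, after the cruising start with velocity $v^*$, some vehicle attains $\hat v$. In contrast, the platoons obtained by sorting $m_1,\dots,m_N$, for $N\ge1$, form a string stable family.*

*Proof.* Assertion (i) follows from (10) and Theorem 3.5, in whose construction $W_0\le2v^*$ and $\hat v$ is arbitrary.

For (ii), apply Theorem 3.5 to a sequence alternating between two points of the support of the distribution, with a target strictly beyond $\hat v$. By continuous dependence, all mass vectors near the resulting platoon still attain $\hat v$. Almost surely, such a vector occurs as a block directly behind some vehicle $i_0$. Translate the road by $x_{i_0}(0)$. Vehicles $1,\dots,i_0$ then cruise on a flat road forever, and vehicle $i_0$ acts as the leader of the block. The last statement follows from (10). ∎

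For small $\hat v$, this is a traffic jam behind a leader which never brakes. For a narrow funnel and a large gain, Theorem 3.3(iii) shows that sorting prevents it.

**Remark 3.7.** Theorem 3.3 cannot allow arbitrary small forces $d_i(t)$ on the individual vehicles, even for equal masses. Apply Theorem 3.5 with $\hat v\ge2v^*$ to masses alternating between $m$ and $m+\eta$. The resulting motion is also that of vehicles of mass $m$ under the forces $d_i=(m-m_i)(\dot v_i+r(v_i)+\gamma(x_i))$. By (12), these are at most $\eta(3\hat v/T+gC_r+g)$ in modulus until $\hat v$ is first attained, and $\eta$ is arbitrary.

### C. General memoryless controllers

We now consider an arbitrary law $u_i=K(s_i,\dot s_i,v_i)$, common to all vehicles. It need not admit a comparison principle.

**Assumption 3.8.** Let $\mathcal V\subseteq(0,\infty)$ be an open interval and $m^*>0$. Near $\mathcal V\times\{m^*\}\times\{0\}$ there is a smooth function $S(v,m,\gamma)>0$ such that $K$ is smooth near $(S,0,v)$ and $K(S,0,v)=F(m,v)+m\gamma$. At these equilibria put $a=K_s$, $b=K_{\dot s}$ and $c=F_v-K_v$. On $\mathcal V\times\{m^*\}\times\{0\}$, condition (18) holds and
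$$a>0,\qquad c>0,\qquad c^2+2bc>2ma.\tag{24}$$

Condition (24) is the strict form of the classical requirement that the transfer function $(bs+a)/(ms^2+(b+c)s+a)$ of one link is stable with gain at most one.

**Theorem 3.9.** *Let Assumption 3.8 hold, let $v^*,\hat v\in\mathcal V$ and $\varepsilon>0$. Then there are a platoon with $|m_i-m^*|\le\varepsilon$, an $\varepsilon$-gentle road, and initial values with*
$$|v_i(0)-v^*|\le\varepsilon,\qquad|s_i(0)-S(v^*,m^*,0)|\le\varepsilon,$$
*such that some vehicle behind the leader $x_0(t)=v^*t$ attains the velocity $\hat v$.*

*Proof.* We construct a smooth solution of (20) and show that the platoon follows it. We may assume $\varepsilon<|\hat v-v^*|$. Let $\mathcal I$ be the closed interval between $v^*$ and $\hat v$. We work in a compact neighborhood of $\mathcal I\times\{m^*\}\times\{0\}$ on which $\Lambda>0$, (19) and (24) hold. Along the characteristics of (20), $P=\mathcal T_x$ and $\tau=\mathcal T_n$ satisfy
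$$\frac{dx}{dn}=-\Lambda,\qquad\frac{dP}{dn}=H_\gamma\Gamma'(x),\qquad\frac{d\tau}{dn}=H_mm'(n).\tag{25}$$

*Step 1: One cell.* Fix a smooth $\beta:\mathbb R\to[0,1]$ with support $[1,6]$ and $\beta=1$ on $[2,5]$. For $v\in\mathcal I$ and small $\delta>0$, take
$$\Gamma(x)=\pm\delta\,\beta\big(-x/\Lambda(v,m^*,0)\big),\qquad m(n)=m^*+\delta\,\beta(n-2).$$
Solve (20) for $n\le9$, with the constant headway $S(v,m^*,0)/v$ for $n\le0$. For $\delta=0$ the characteristics are parallel lines. For small $\delta$, uniformly in $v$, they still form a smooth foliation. So the solution is smooth, and its velocities differ from $v$ by less than $C_0\delta$ for some constant $C_0$.

The characteristic through the origin meets, in disjoint intervals, the first ramp of $\Gamma$, the first ramp of $m$, the second ramp of $\Gamma$ and the second ramp of $m$. By (25) it preserves the headway on the ramps of $\Gamma$ and the velocity on the ramps of $m$. It therefore ends to the left of $\operatorname{supp}\Gamma$ with velocity
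$$\Omega(\tilde v,m^*+\delta,\pm\delta),\qquad\text{where }\ \Omega(\tilde v,m^*,\pm\delta)=v .$$
By (19), this differs from $v$ by at least $c_0\delta^2$, in a direction of our choice.

We enlarge $C_0$ so that changing the slope by at most $\delta$, at fixed headway and mass, also changes the velocity by less than $C_0\delta$. Then we fix a sufficiently small $\delta\le\varepsilon$.

*Step 2: Nesting the cells.* By a *design* we mean a smooth solution of (20) on $(-\infty,\bar n]\times\mathbb R$ with the following properties.

- The functions $m-m^*$ and $\Gamma$ are smooth, bounded by $\delta$, and compactly supported in $(0,\bar n)$ and $(-\infty,0)$, respectively.
- The headway equals $S(v^*,m^*,0)/v^*$ for $n\le0$.
- The velocities lie in a compact subset of the open $2C_0\delta$-neighborhood of $\mathcal I$. To the left of $\operatorname{supp}\Gamma$, the same holds with $C_0\delta$.

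A design carries a marked point $(\bar n,\bar x)$, with $\bar x$ to the left of $\operatorname{supp}\Gamma$. We begin with uniform cruising and the marked point $(0,0)$.

Suppose that the velocity at the marked point is $v\in\mathcal I$. Shrink the cell for $v$ by a factor $\sigma$ in both variables, move its origin to the marked point, and add its two bumps to $m$ and $\Gamma$. We claim that for small $\sigma$ this gives a design on $n\le\bar n+9\sigma$.

First let $n\le\bar n$. For $x\ge\bar x$ we keep the old solution. For $x\le\bar x$, write (20) as $\mathcal T_x=\mathcal P(\mathcal T_n,m(n),\Gamma(x))$ and integrate with decreasing $x$. The characteristic system
$$dn/dx=-\mathcal P_\tau<0,\qquad d\tau/dx=\mathcal P_m\,m'(n)$$
contains no derivative of $\Gamma$. The new bump alters it only on an $x$-interval of length $O(\sigma)$, so its flow changes by $O(\sigma)$ in $C^1$ on compact sets.

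Only a compact set matters here. The solution is explicit for $n\le0$, and the characteristics which enter $n>0$ to the left of all bumps carry the velocity $v^*$ and are translates of one another. Thus the characteristics still form a smooth foliation, and $\mathcal T_n$ changes by $o(1)$ uniformly. Moreover, $\mathcal T_{nn}$ and $\mathcal T_{nx}=\mathcal P_\tau\mathcal T_{nn}+\mathcal P_mm'$ stay bounded as $\sigma\to0$. The velocities change by $o(1)$ outside the new bump, and by at most $C_0\delta+o(1)$ on it.

For $\bar n\le n\le\bar n+9\sigma$, magnify by $1/\sigma$ about the marked point. The initial headway and the old road now have $x$-derivatives of order $\sigma$. Near the new bump, the initial data converge in $C^1$ to those of the cell, and so do the characteristics. The characteristics which miss the new bump are $C^1$-close to a parallel family, and their velocities change by $O(\sigma)$. Hence the solution is smooth on this strip as well, and the velocity bounds of a design are preserved.

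We mark the endpoint of the characteristic through $(\bar n,\bar x)$. For small $\sigma$, the marked velocity advances by at least $c_0\delta^2/2$. After finitely many steps it lies strictly beyond $\hat v$.

*Step 3: An approximate motion.* Take a very negative $n_0$ as the index of the leader, and $\mathcal T(n_0,0)$ as the initial time. At that time the indices $n\in[0,\bar n]$ are so far to the left that their velocity is $v^*$. Those with $n\le0$ have velocity $v^*+O(\delta)$. Shift the index and the time so that both start at zero, and let $\bar t=\mathcal T(\bar n,\bar x)$.

Define $X$ by $\mathcal T(n,X(n,t))=t$. Then $X$ is smooth, $X(0,t)=v^*t$ for $t\ge0$, and $-X_n=S(X_t,m,\Gamma(X))$.

For small $h$ put $N=\lfloor\bar n/h\rfloor$, $m_i=m(hi)$, $\gamma(x)=\Gamma(hx)$ and
$$\bar x_i(t)=h^{-1}\big(X+hX^{(1)}+h^2X^{(2)}\big)(hi,ht).$$
Insert this into the closed loop and expand in $h$. The term of order zero vanishes. For $l=1,2$, the term of order $h^l$ is
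$$a\big(X^{(l)}_n+S_vX^{(l)}_t+S_\gamma\Gamma'(X)X^{(l)}\big)$$
plus a smooth function determined by the lower orders. We make these terms vanish by solving the linear transport equations with $X^{(l)}(0,\cdot)=0$. The residual is then $O(h^3)$ for $i\le N$ and $0\le t\le\bar t/h$.

From here on, constants may depend on the design, but not on $h$ or $i$.

*Step 4: The error.* Let $x_i$ be the solution with the initial positions and velocities of $\bar x_i$. For small $\delta$ and $h$, these satisfy the bounds in the theorem. Put $y_i=x_i-\bar x_i$, so that $y_0=0$, and $\Delta_i=y_{i-1}-y_i$.

Let $[0,t_1]$, with $t_1\le\bar t/h$, be the maximal interval on which all $|y_i|,|\dot y_i|\le h$. On this interval,
$$m_i\ddot y_i=a\Delta_i+b\dot\Delta_i-c\dot y_i+R_i,$$
$$|R_i|\le Ch^3+Ch\big(|y_i|+|\dot y_i|+|y_{i-1}|+|\dot y_{i-1}|\big).$$
The coefficients are evaluated at $(X_t,m,\Gamma(X))(hi,ht)$ and have time derivatives of order $h$.

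Set $\eta_i=m_i\dot y_i-b\Delta_i$ and $\zeta_i=\eta_i+cy_i$. Up to remainders with the same bound as $R_i$,
$$\dot\eta_i=\Big(a-\frac{bc}{m_i}\Big)\Delta_i-\frac c{m_i}\eta_i,\qquad\dot\zeta_i=a\Delta_i .\tag{26}$$
Let $\|\cdot\|$ be the norm of $L^2(0,t_1)$ and $Y_i=\max_{j\le i}\|y_j\|$. The first equation in (26) is exponentially stable, so
$$\|\eta_i\|\le C\Big(Y_i+h\max_{j\le i}\|\dot y_j\|+h^{5/2}\Big).$$
Since $m_j\dot y_j=\eta_j+b\Delta_j$, the middle term can be absorbed for small $h$. Hence the norms of $\eta_i,\zeta_i,\dot y_i,\ddot y_i$ are at most $C(Y_i+h^{5/2})$, and those of the remainders are at most $C(hY_i+h^{5/2})$.

By (24), $\varrho=(c^2+2bc-2m_ia)^{1/2}$ is positive and smooth. Define
$$\mathcal E_i=\frac{\zeta_i^2}{ac}+\frac{2m_i\,\eta_i^2}{c\,(c+\varrho)^2}.$$
For constant coefficients and zero remainders, (26) gives the identity
$$\dot{\mathcal E}_i=y_{i-1}^2-y_i^2-\Big(\Delta_i-\frac{2\eta_i}{c+\varrho}\Big)^2 .$$
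We now include the remainders and the derivatives of the coefficients, and integrate from $\mathcal E_i(0)=0$. This gives
$$\|y_i\|^2\le\|y_{i-1}\|^2+C(Y_i+h^{5/2})(hY_i+h^{5/2})\le\|y_{i-1}\|^2+ChY_i^2+Ch^4 .$$
As $N\le\bar n/h$, the discrete Gronwall inequality yields $Y_N\le Ch^{3/2}$.

Since $f(t)^2\le2\|f\|\|\dot f\|$ whenever $f(0)=0$, we obtain $|y_i|,|\dot y_i|\le Ch^{3/2}$. For small $h$ this forces $t_1=\bar t/h$. Finally, $v_N(\bar t/h)=X_t(\bar n,\bar t)+O(h)$ lies beyond $\hat v$, so vehicle $N$ attains $\hat v$. ∎

## IV. Examples

**Example 1: Linear constant headway control.** Let $K=k_1\dot s+k_2(s-d_{\min}-\lambda v)$ with $k_1,k_2>0$, and neglect drag and friction. Then
$$S=d_{\min}+\lambda v+m\gamma/k_2,\qquad\Lambda=d_{\min}+m\gamma/k_2 .$$
Assumption 3.8 holds with $\mathcal V=(0,\infty)$ whenever $k_2\lambda^2+2k_1\lambda>2m^*$. Increasing the gains or the headway therefore does not remove the instability.

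In the recursion of Step 2 of Theorem 3.5, passing from mass $m$ to mass $m'$ on the slope $\gamma$ multiplies the velocity by
$$\frac{k_2d_{\min}+m\gamma}{k_2d_{\min}+m'\gamma}.$$
Take the values $k_2=3600$, $d_{\min}=2$ and the masses $1200$ and $1800$ from [1], in SI units. Let $\gamma=\pm0.3$, which is a grade of about 3%. One cycle from heavy to light and back gives the factor
$$\frac{7740}{7560}\cdot\frac{6840}{6660}\approx1.05 .$$
In the limit equation, fourteen such cycles double the velocity. With the opposite slopes they halve it.

**Example 2: The controller of [1].** For a constant funnel boundary $\psi>0$, this controller is
$$K=k_1\dot s+k_2(s-d_{\min}-\lambda v)+\phi\big(\dot s+G(s)\big),\qquad\phi(w)=\frac w{\psi-|w|}.$$
We verify Assumption 3.8 with $\mathcal V=(M/(2\lambda),\infty)$ for every sufficiently large $k_2$. In this example, constants are independent of $k_2$ and $v$.

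Put $\Phi(s)=k_2(s-d_{\min})+\phi(G(s))$. The equilibria satisfy $\Phi(S)=k_2\lambda v+F+m\gamma$. For $v\in\mathcal V$ and $\gamma=0$ this gives $0<G(S)<\psi$. In this range $K$ is smooth, $G'$ is bounded above and away from zero, and $G''$ is bounded. Moreover
$$a=\Phi'=k_2+\phi'G',\qquad b=k_1+\phi',\qquad c\ge k_2\lambda,$$
so (24) holds for large $k_2$.

We have $\phi'=(1+\phi)^2/\psi$, and $\phi\ge k_2\lambda v/2$ when $v\ge2M/\lambda$. Hence $k_2(1+v^2)\le C\Phi'$ and $|\Phi''|\le C(\Phi')^{3/2}$. The function $\phi\circ G$ vanishes at the midpoint of $I$ and is convex beyond it, so $S\Phi'-\Phi\ge d_{\min}\Phi'$. For large $k_2$ we obtain
$$Q:=a\Lambda=S\Phi'-vc\ge d_{\min}\Phi'-\rho v^2\ge\tfrac12d_{\min}\Phi' .$$
Finally, $S_\gamma/\Lambda=m/Q$ and $Q_m=(1+S\Phi''/\Phi')r-vr'$. Thus $|Q_m|/Q\le Ck_2^{-1/2}$, and (18) follows.

Choose $v^*\in(M/(2\lambda),M/\lambda)$ and a small $\varepsilon$. The scenarios of Theorem 3.9 then satisfy Assumptions 3.1 and 3.2 of [1] with uniform constants and without individual disturbances, while $\hat v$ is arbitrarily large. For a constant funnel boundary and every sufficiently large $k_2$, the uniform velocity bound of [1] is therefore false without a condition on the order of the masses. This remains so when the masses are arbitrarily close to each other.

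## V. Conclusion

On a graded road, the same vehicles under the same controller can be string stable in one order and unstable in another. For the funnel controller (4) with large gain, bounded variation of the masses is sufficient, and it is necessary for families closed under stretching. Sorting thus achieves (O1)–(O4) for every platoon length, without communication and without knowledge of the slope profile. No smooth memoryless law satisfying Assumption 3.8 is free of the instability.

The unstable platoons constructed here are long, and the road is adapted to the platoon. We have not estimated the shortest length at which the effect appears, or its size on a typical road. Time-varying funnels, input constraints and controllers with memory, such as slope estimators, are not covered.
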